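\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ra}{\rightarrow}
\newcommand{\lra}{\longrightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\dor}{\mathbin{\dot{\vee}}}
\newcommand{\dand}{\mathbin{\dot{\wedge}}}
\newcommand{\dimp}{\mathbin{\dot{\Rightarrow}}}
\newcommand{\dnot}{\dot{\neg}}
\newcommand{\dall}{\dot{\forall}}
\newcommand{\dtop}{\dot{\top}}
\newcommand{\dbot}{\dot{\bot}}
\newcommand{\up}{{\uparrow}}
\newcommand{\down}{{\downarrow}}
\newcommand{\Null}{\mathit{Null}}
\newcommand{\Pred}{\mathit{Pred}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\bx}{\mathit{box}}
\newcommand{\opn}{\mathit{open}}
\newcommand{\ext}{\mathit{ext}}
\newcommand{\sect}{\mathit{sec}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\MM}{\mathcal{M}}

\begin{document}
\title{Herbrand Proofs in Simple Type Theory\\
Need Only Two Layers of Skolem Terms}
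\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\section{Introduction}

In Dowek's system $HOL^{\pm}$ \cite{clausal}, Simple Type Theory is a set of
clauses, taken modulo the equations of the combinators. Each sort $T$ has one
Skolem symbol $H_T$, and the Skolem term $H_T(s)$ denotes a counterexample to
the predicate $s$, if there is one. By Herbrand's theorem, every theorem follows
from finitely many instances of these clauses, by propositional reasoning modulo
the equations. We call such a set of instances a {\em Herbrand proof}. How many
Skolem terms must it contain, and how deeply must they be nested?

For the usual Skolemization of function-free first-order sentences, neither
quantity has a computable bound, as such a bound would decide validity. We show
that the situation is different in $HOL^{\pm}$. Every theorem whose statement
contains no Skolem symbol has a Herbrand proof in which Skolem symbols are
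nested at most {\em two} deep, and which contains at most
$$2m + 4\ell + 5$$
distinct Skolem terms. Here $m$ is the number of sorts over which the statement
quantifies, and $\ell$ is at most the number of sorts occurring in it, counting
their components and the two base sorts. For second-order statements, $\ell=2$.
For instance, seventeen Skolem terms suffice for every second-order theorem that
quantifies over individuals and ternary relations only, whatever its length and
whatever the sorts needed to prove it.

Depth one is not enough, and, for each $m$, some second-order theorem needs $2m$
Skolem terms, at any depth. So the depth is optimal, and for second-order
statements the worst case lies between $2m$ and $2m+13$ terms. We bound neither
the size and the sorts of these terms, nor the number of clause instances. The
proofs we build correspond to sequent calculus proofs with cuts.

Skolem and Herbrand theorems for Simple Type Theory go back to Andrews
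\cite{Andrews} and Miller \cite{Miller}. Quantitative results on Skolem functions
and $\varepsilon$-terms \cite{Avigad,BHW,MoserZach} give bounds in terms of a
given proof, whereas ours depend only on the sorts of the statement. The closest
earlier result we know is that of Tarski and Givant \cite{TarskiGivant}, who
formalize theories with a pairing operation using three variables; in pure
logic, no such bound holds \cite{HHM}. We borrow the idea of packing variables
into one. Quine's elimination of the generalization rule \cite{Quine} and
Curry's combinatory axioms \cite{Curry} also suggest that some bound on the
depth should exist. Merging several Skolem {\em symbols} into one is a standard
device (see, for instance, \cite{BergOtten}), but it does not reduce the number
of Skolem {\em terms}. We are not aware of an earlier bound on this number, or
of a determination of the optimal depth.

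\section{Herbrand proofs}

We first recall what we need from \cite{clausal}.

\begin{definition}[Terms]
The sorts are the simple types built from $\iota$ and $o$. Terms are built from
variables and the constants
$$\begin{array}{c}
K_{T,U} : T \ra U \ra T \qquad
S_{T,U,V} : (T \ra U \ra V) \ra (T \ra U) \ra T \ra V\\[1mm]
{\dor} : o \ra o \ra o \qquad \dnot : o \ra o \qquad
\dall_T : (T \ra o) \ra o\\[1mm]
0 : \iota \qquad \Succ, \Pred : \iota \ra \iota \qquad \Null : \iota \ra o
\end{array}$$
by application, and by forming the {\em Skolem term} $H_T(s)$, of sort $T$, from
a term $s$ of sort $T \ra o$. {\em Conversion}, written $\equiv$, is the
congruence generated by the instances of the equations
$$K~x~y = x \qquad S~x~y~z = x~z~(y~z) \qquad \Pred~(\Succ~x) = x$$
The {\em depth} of a term is the maximal number of nested symbols $H_T$ in it.
A term of depth $0$ is {\em pure}.
\end{definition}

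Thus $H_T$ is a function symbol and not a term by itself (see \cite{skolem}). We
omit sort indices when possible. We put $\dtop = \Null~0$ and
$\dbot = \dnot\dtop$, we define $\dand$ and $\dimp$ from $\dor$ and $\dnot$, and
we write $\bigwedge$ for an iterated $\dand$, the empty one being $\dtop$.

The only predicate symbol is $\eps$, with one argument of sort $o$. The theory
$HOL$ has pure terms only. Its propositions are rewritten by converting terms
and by the rules
$$\begin{array}{c}
\eps(x \dor y) \lra \eps(x) \vee \eps(y) \qquad
\eps(\dnot x) \lra \neg\eps(x) \qquad
\eps(\dall_T~x) \lra \forall y~\eps(x~y)\\[1mm]
\eps(\Null~(\Succ~x)) \lra \bot \qquad \eps(\Null~0) \lra \top
\end{array}$$
Each of its propositions is equivalent to one of the form $\eps(t)$. The theory
$HOL^{\pm}$ has nine polarized rules which, read as implications, are the
following {\em clauses}.
$$\begin{array}{l@{\qquad}l}
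\neg\eps(x \dor y) \vee \eps(x) \vee \eps(y) & \eps(x \dor y) \vee \neg\eps(x)\\
 & \eps(x \dor y) \vee \neg\eps(y)\\
\neg\eps(\dnot x) \vee \neg\eps(x) & \eps(\dnot x) \vee \eps(x)\\
\neg\eps(\Null~(\Succ~x)) & \eps(\Null~0)\\
\neg\eps(\dall_T~x) \vee \eps(x~y) & \eps(\dall_T~x) \vee \neg\eps(x~H_T(x))
\end{array}$$
We call the last one the {\em Skolem clause}. We use two results of
\cite{clausal}.
\begin{itemize}
\item {\em Soundness and completeness} (Proposition 3 there). Consider the
first-order structures that validate $\eps(u) \Leftrightarrow \eps(u')$ whenever
$u \equiv u'$. A sequent is provable in $HOL$ exactly when it is valid in those
where the rules of $HOL$ hold as equivalences. It is provable in $HOL^{\pm}$
exactly when it is valid in those where the clauses hold.
\item {\em Conservativity} (Proposition 8 there). A sequent without Skolem
symbols that is provable in $HOL^{\pm}$ is provable in $HOL$.
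\end{itemize}

\begin{definition}[Herbrand proof]
A {\em Herbrand proof} of a term $t$ of sort $o$ is a finite set of instances of
the clauses that propositionally entails $\eps(t)$, when $\eps(u)$ and
$\eps(u')$ are identified for $u \equiv u'$. Its {\em Skolem terms} are all the
Skolem terms occurring in it, including those occurring inside others, counted
without repetition. Its {\em depth} is the maximal depth of its terms.
\end{definition}

\begin{definition}[Valuation]
A {\em Skolem set} is a finite set $X$ of Skolem terms that contains the Skolem
subterms of its elements. An {\em $X$-term} is a term whose Skolem subterms all
belong to $X$. An {\em $X$-valuation} gives a truth value to each $X$-term of
sort $o$, in such a way that
\begin{itemize}
\item convertible terms have the same value,
\item $\dor$ and $\dnot$ follow their truth tables, $\Null~0$ is true and
$\Null~(\Succ~u)$ is false,
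\item if $\dall s$ is true, then $s~u$ is true for every $X$-term $u$,
\item if $H(s) \in X$ and $s~H(s)$ is true, then $\dall s$ is true.
\end{itemize}
\end{definition}

\begin{proposition}\label{compact}
An $X$-term of sort $o$ has a Herbrand proof whose Skolem terms belong to $X$ if
and only if it is true in all $X$-valuations.
\end{proposition}

\begin{proof}
The $X$-valuations are the truth assignments, invariant by conversion, that
satisfy the clause instances made of $X$-terms. We conclude by propositional
compactness. \qed
\end{proof}

We shall use three standard constructions.

\paragraph{Abstraction.}
If the variable $x$ occurs in no Skolem subterm of $e$, we define $\lambda x~e$
by $\lambda x~x = S~K~K$, by $\lambda x~e = K~e$ if $x$ does not occur in $e$,
and by $\lambda x~(e~e') = S~(\lambda x~e)~(\lambda x~e')$ otherwise. This term
does not contain $x$, it has the same Skolem subterms as $e$, and
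$(\lambda x~e)~u \equiv (u/x)e$. Like any conversion, this one is preserved when
terms are substituted for the other variables.

\paragraph{Tails.}
Each sort $T$ has a closed pure term $d_T$, given by $d_{\iota} = 0$,
$d_o = \dtop$ and $d_{T \ra U} = K~d_U$. A sort $U$ is a {\em tail} of $V$ if
$V = U_1 \ra \dots \ra U_p \ra U$ for some $p \geq 0$. In this case, the closed
terms
$$\up = \lambda u\,\lambda y_1 \ldots \lambda y_p~u \qquad\qquad
\down = \lambda v~(v~d_{U_1} \ldots d_{U_p})$$
have sorts $U \ra V$ and $V \ra U$, and $\down(\up u) \equiv u$. These are the
retractions studied by Bruce and Longo \cite{BruceLongo}. When $p = 0$, both act
as the identity.

\paragraph{Tuples.}
For $k \geq 1$, let $U^k = (U \ra \dots \ra U \ra U) \ra U$, where the inner sort
has $k$ arguments. We write $\langle u_1, \ldots, u_k \rangle$ for the closed
term $\lambda x_1 \ldots \lambda x_k\,\lambda f~(f~x_1 \ldots x_k)$ applied to
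$u_1, \ldots, u_k$, and $\pi_j$ for
$\lambda w~(w~(\lambda x_1 \ldots \lambda x_k~x_j))$. Then
$\pi_j\,\langle u_1, \ldots, u_k \rangle \equiv u_j$. All the components must
have the same sort $U$.

\section{Lower bounds}

To show that a set of instances is not a Herbrand proof of $t$, it suffices to
give a structure in which the three equations hold, and an assignment under
which the instances are true and $\eps(t)$ is false. We call an element of sort
$o$ {\em true} if it satisfies $\eps$.

In both structures below, $\MM_{\iota} = \mathbb{N}$, the symbols $0$, $\Succ$
and $\Pred$ have their usual meaning, and $\Null$ takes the value $1$ at zero and
$0$ elsewhere. The only false element of $\MM_o$ is $0$. The function $H_T$ maps
a predicate to a point where it is false, if there is one, and to an arbitrary
point otherwise. A variable of sort $T$ is assigned the value of $d_T$.

\begin{proposition}\label{depthone}
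Let $t = \dall_o\,(\lambda x~\dall_o\,(K~(x \dor \dnot x)))$. The sequent
$\vdash \eps(t)$ is provable in $HOL$, but $t$ has no Herbrand proof of depth
at most one.
\end{proposition}

\begin{proof}
The proposition $\eps(t)$ rewrites to
$\forall x \forall y~(\eps(x) \vee \neg\eps(x))$, so it is provable.

Let $\MM_o = \{0,1,2\}$ and let $\MM_{T \ra U}$ be the set of all functions from
$\MM_T$ to $\MM_U$. We interpret $K$ and $S$ as usual, $\dor$ by the maximum,
and $\dnot$ by the function with value $1$ at $0$ and value $0$ elsewhere. Call
{\em tame} the elements of $\MM_{\iota}$, the elements $0$ and $1$ of $\MM_o$,
and the functions that map tame elements to tame elements. We let $\dall_T~f$ be
$1$ if $f$ is tame and takes only true values, and $0$ otherwise.

The equations hold, and so do all the clauses other than the Skolem clause. The
latter holds when $x$ is tame. Constants and variables denote tame elements,
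hence so do all pure terms. Thus every clause instance of depth at most one is
true. But, for $x = 2$, the term $K~(x \dor \dnot x)$ denotes the constant
function $2$, which is not tame. Hence $t$ is false. \qed
\end{proof}

\begin{proposition}\label{twom}
Let $T_0 = \iota$ and $T_{k+1} = \iota \ra T_k$. Consider the terms
$s_k = K~\dtop$ and $s'_k = S~(K~\Null)~(K~0)$, of sort $T_k \ra o$, and let
$$t_m = \bigwedge_{k=1}^{m} (\dall_{T_k}\,s_k \dand \dall_{T_k}\,s'_k)$$
The sequent $\vdash \eps(t_m)$ is provable in $HOL$, and every Herbrand proof
of $t_m$ has at least $2m$ Skolem terms.
\end{proposition}

\begin{proof}
The sequent is provable because $s_k~y \equiv s'_k~y \equiv \dtop$.

Let $X$ be the set of Skolem terms of a Herbrand proof of $t_m$. For
$1 \leq k \leq m$, let $X_k$ be the set of elements of $X$ whose sort is $T_k$ or
has the tail $T_k \ra o$. These sets are pairwise disjoint, so it suffices to
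show that each has at least two elements. Assume that $X_k$ has at most one, and
write $T$ for $T_k$.

Let $\MM_o = \{0,1\}$, with the usual connectives. We interpret each arrow sort
by the full function space, except that an element of $\MM_{T \ra o}$ is a
function together with a {\em tag}, $0$ or $1$. Application ignores tags. We
interpret $K$ and $S$ as usual, giving the tag $0$ to $K~a$ and the tag $1$ to
$S~a~b$ when they have sort $T \ra o$. For $U \neq T$, we interpret $\dall_U$ by
the universal quantifier. We let $\dall_T~f$ be $1$ exactly when $f$ is
everywhere true and has the tag $\tau$, which remains to be chosen. Whatever
$\tau$ is, the equations hold, all the clauses hold except perhaps the Skolem
clause for $T$, and $t_m$ is false, since $s_k$ and $s'_k$ have different tags.

If $X$ has no element of sort $T$, this is already a contradiction. Otherwise,
$X_k = \{H_T(s)\}$ for some term $s$. Normalize $s$ with the rules of $K$ and $S$
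\cite{Tait}, treating Skolem terms as constants. The head of the normal form has
a sort with the tail $T \ra o$. It is not a Skolem term, as this term would be a
second element of $X_k$. Since $T$ is an arrow sort ending with $\iota$, it is
not a constant other than $K$ and $S$. Hence the normal form is
$x~u_1 \ldots u_p$ for a variable $x$, or $K~u_1$, or $S~u_1~u_2$. Its value has
the tag $0$ in the first two cases and the tag $1$ in the third, independently
of $\tau$. Take this tag for $\tau$. Then the instance of the Skolem clause for
$s$ is true, hence all the instances of the proof are, a contradiction. \qed
\end{proof}

\section{The sorts of a proof}

A proof may quantify over many sorts that do not occur in its conclusion. We
show in this section that a few large sorts can replace them. It is convenient
to use a Hilbert-style system.

\begin{definition}[Derivation]
Let $\QQ$ be a set of sorts. A {\em $\QQ$-derivation} is a finite sequence of
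pure terms of sort $o$, each of which is
\begin{itemize}
\item an {\em axiom}: a propositional tautology in $\dor$ and $\dnot$, or one of
the terms $\Null~0$, $\dnot(\Null~(\Succ~u))$, $\dall_T\,s \dimp s~u$ for any
sort $T$, and $u \dimp u'$ for $u \equiv u'$,
\item or a term $u'$ such that $u$ and $u \dimp u'$ occur earlier,
\item or a {\em generalization}: a term $c \dor \dall_T\,s$, with $T \in \QQ$,
such that $c \dor s~x$ occurs earlier, for a variable $x$, its
{\em eigenvariable}, that occurs neither in $c$ nor in $s$.
\end{itemize}
\end{definition}

\begin{definition}[$\QQ$-model]
A {\em $\QQ$-model} is a structure for the language of $HOL$ in which the three
equations hold as identities, the clauses other than the Skolem clause are
valid, and $(\forall y~\eps(x~y)) \Rightarrow \eps(\dall_T~x)$ is valid for each
$T \in \QQ$.
\end{definition}

\begin{proposition}\label{henkin}
A pure term $t$ of sort $o$ is $\QQ$-derivable if and only if it is true in all
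$\QQ$-models, under all assignments. If it is not derivable, then it is false in
a $\QQ$-model whose elements are the conversion classes of pure terms, each term
denoting its own class.
\end{proposition}

\begin{proof}
Soundness is an induction on the derivation. For the converse we follow Henkin
\cite{Henkin}. Assume that $t$ is not derivable. Enumerate as $s_1, s_2, \ldots$
the pure terms whose sort is $T \ra o$ for some $T \in \QQ$. Choose distinct
variables $z_k$ such that $z_k$ does not occur in $t, s_1, \ldots, s_k$. Let
$h_k = (s_k~z_k \dimp \dall s_k)$, $c_0 = t$ and $c_k = c_{k-1} \dor \dnot h_k$.

If $c_k$ is derivable, so are $c_{k-1} \dor s_k~z_k$ and
$c_{k-1} \dor \dnot\dall s_k$. Generalizing the former, we derive $c_{k-1}$. Hence
no $c_k$ is derivable. By propositional compactness, some truth assignment
respecting $\dor$ and $\dnot$ makes all the axioms and all the $h_k$ true, and
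$t$ false. It is invariant by conversion and defines the required model. \qed
\end{proof}

\begin{definition}[The numbers $m$ and $\ell$]
Let $A$ be a proposition of $HOL$.
\begin{itemize}
\item $\TT(A)$ is the set of sorts $T$ such that $A$ contains a quantifier over
$T$ or the constant $\dall_T$. We write $m(A)$ for its cardinality.
\item $\RR(A)$ is the least set that contains $\iota$, $o$, the elements of
$\TT(A)$ and the sorts of all the subterms of $A$, and that contains $T$ and $U$
whenever it contains $T \ra U$. We write $\ell(A)$ for the number of its elements
that are not a tail of another one.
\end{itemize}
The proposition $A$ is {\em second-order} if each arrow sort of $\RR(A)$ has the
form $\iota \ra U$.
\end{definition}

If $A$ is second-order, the elements of $\RR(A)$ are of the form
$\iota \ra \dots \ra \iota \ra \iota$ or $\iota \ra \dots \ra \iota \ra o$, and
thus $\ell(A) = 2$.

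\begin{proposition}\label{sorts}
Assume that $\vdash \eps(t)$ is provable in $HOL$ and that $\eps(t)$ rewrites
to $A$. Let $\ell = \ell(A)$. There exist sorts $V_1, \ldots, V_{\ell}$ such that
each element of $\TT(A)$ is a tail of one of them and $t$ is $\QQ'$-derivable,
for $\QQ' = \TT(A) \cup \{V_1, \ldots, V_{\ell}\}$.
\end{proposition}

\begin{proof}
By the soundness of $HOL$ and Proposition \ref{henkin}, applied to the set of all
sorts, $t$ has a derivation. So it is $\QQ$-derivable for a finite set $\QQ$. We
may assume that $\QQ$ includes $\RR = \RR(A)$ and contains $T$ and $T'$ whenever
it contains $T \ra T'$.

We associate a sort $U^*$ to each sort $U$, and a sort $C_U$ to each arrow sort
$U = T \ra T'$, in such a way that
$$U^* = T^* \ra C_U \qquad \mbox{and} \qquad
{T'}^* \mbox{ is a tail of } C_U$$
For $U \in \RR$, we take $U^* = U$ and, if $U = T \ra T'$, $C_U = T'$. We
initialize $V_1, \ldots, V_{\ell}$ to the elements of $\RR$ that are not a tail
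of another one. We then treat the sorts $U = T \ra T'$ of $\QQ \setminus \RR$ by
increasing size, with the invariant that every starred sort already defined is a
tail of some $V_a$. We choose $a$ such that ${T'}^*$ is a tail of $V_a$, we take
$C_U = V_a$ and $U^* = T^* \ra V_a$, and we replace $V_a$ by $U^*$. This
preserves the invariant. At the end, $U^*$ is a tail of some $V_a$ for each
$U \in \QQ$. In particular, so is each element of $\TT(A)$. For the sorts outside
$\QQ$, we take $C_U = {T'}^*$.

Let $\MM$ be a $\QQ'$-model. We build a $\QQ$-model $\MM^*$, whose domain of sort
$U$ is $\MM_{U^*}$ and in which $\eps$ is interpreted as in $\MM$. At the sort
$U = T \ra T'$, we use the terms $\up$ and $\down$ between ${T'}^*$ and $C_U$ to
define
$$f \bullet x = \down(f~x) \qquad\qquad \Lambda x~e = \lambda x~(\up e)$$
so that $(\Lambda x~e) \bullet x \equiv e$. Application is interpreted by
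$\bullet$. When $U \in \RR$, this is the application of $\MM$.

The constant $0$ and the constants occurring in $A$ keep their interpretation.
Their sorts are in $\RR$, so they behave as they do in $\MM$. In particular, if
$\dall_T$ occurs in $A$, it is a universal quantifier, since $T \in \QQ'$. The
other constants are interpreted by the values in $\MM$ of the following terms.
$$\begin{array}{l@{\qquad}l}
K & \Lambda x\,\Lambda y~x\\
S & \Lambda x\,\Lambda y\,\Lambda z~((x \bullet z) \bullet (y \bullet z))\\
\dor & \Lambda x\,\Lambda y~(x \dor y)\\
c \in \{\dnot, \Succ, \Pred, \Null\} & \Lambda x~(c~x)\\
\dall_T \mbox{, for } T \in \QQ &
  \Lambda q~\dall_{V_a} (\lambda z~(q \bullet \down z))
  \mbox{, where $T^*$ is a tail of $V_a$}\\
\dall_T \mbox{, for } T \notin \QQ & \Lambda q~\dbot
\end{array}$$
The equations and the clauses for $\dor$, $\dnot$ and $\Null$ hold by
$(\Lambda x~e) \bullet x \equiv e$. In the fifth line, $V_a \in \QQ'$ and $\down$
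maps $\MM_{V_a}$ onto $\MM_{T^*}$. Hence $\dall_T \bullet q$ is true if and only
if $q \bullet x$ is true for all $x \in \MM_{T^*}$. In the last line,
$\dall_T \bullet q$ is never true. Thus $\MM^*$ is a $\QQ$-model, and $\eps(t)$
is valid in it.

Rewriting never erases a quantifier of a proposition. So, from $\eps(t)$ to $A$,
the rule of $\dall_T$ is used only for $T \in \TT(A)$, and
$\eps(t) \Leftrightarrow A$ is valid both in $\MM$ and in $\MM^*$. These two
structures agree on the sorts and the symbols of $A$. Hence $A$ is valid in
$\MM^*$, then in $\MM$, and $\eps(t)$ is valid in $\MM$. We conclude with
Proposition \ref{henkin}. \qed
\end{proof}

\section{Two layers of Skolem terms}

The direct translation of a derivation replaces each eigenvariable by a Skolem
term built from the previous ones. We shall instead prove each generalization
for one generic tuple of values of the eigenvariables, and then instantiate it.

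Three difficulties arise. First, the components of a tuple must have the same
sort. We put the values in {\em boxes}, all of the same sort, and we recover the
contents of the generic boxes with Skolem terms that do not depend on one
another. Second, $\dall s$ and $\dall s'$ need not be convertible when $s~z$ and
$s'~z$ are. The terms $P_T$ below bridge this gap, at the cost of two Skolem
terms for each sort. Third, each generalization depends on the previous ones,
yet they must all share their Skolem terms. This is the role of the terms $L$
and $F$.

\begin{proposition}\label{main}
Let $\QQ$ be a set of $n$ sorts, each of which is a tail of one of the sorts
$V_1, \ldots, V_{\ell}$. Every $\QQ$-derivable term has a Herbrand proof of depth
at most two, with at most $2n + 2\ell + 5$ Skolem terms.
\end{proposition}

\begin{proof}
Fix a derivation of $t$. Let $g_1, \ldots, g_N$ be its generalizations, in order,
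with $g_i = c_i \dor \dall_{T_i}\,s_i$. If $N = 0$, then $t$ is true in all
$\varnothing$-valuations and Proposition \ref{compact} applies. So we assume
$N \geq 1$, and we let $x_1, \ldots, x_k$ be the distinct eigenvariables. For
$T \in \QQ$, we choose an index $a(T)$ such that $T$ is a tail of $V_{a(T)}$.
Throughout, $a$ ranges over $1, \ldots, \ell$ and $i$ over $1, \ldots, N$, and
abstracted variables are fresh.

\paragraph{Predicates.}
Let $R = V_1 \ra \dots \ra V_{\ell} \ra o$. For $T \in \QQ$, with $p$ of sort
$(T \ra o)^2$ and $r$ of sort $R$, we define the closed terms
\begin{align*}
\ext_T &= \lambda p\,\lambda z_1 \ldots \lambda z_{\ell}~
   \big(\down(\pi_1\,p) \dor \pi_2\,p~(\down z_{a(T)})\big)\\
\sect_a &= \lambda r\,\lambda z~(r~d \ldots d~z~d \ldots d)
   \qquad \mbox{with $z$ in position $a$}\\
P_T &= \lambda p~\big(\dall\,(\sect_{a(T)}~(\ext_T~p)) \dimp
   (\down(\pi_1\,p) \dor \dall_T\,(\pi_2\,p))\big)
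\end{align*}
where $\down(\pi_1\,p)$ has sort $o$ and $\down z_{a(T)}$ has sort $T$. Let
$p_i = \langle \up c_i, s_i \rangle$ and $e_i = \ext_{T_i}~p_i$. The term $e_i$
has sort $R$ and
\begin{equation}\label{eqpremise}
e_i~z_1 \ldots z_{\ell} \equiv c_i \dor s_i~(\down z_{a(T_i)})
\end{equation}
\begin{equation}\label{eqconclusion}
P_{T_i}~p_i \equiv \dall\,(\sect_{a(T_i)}~e_i) \dimp g_i
\end{equation}

\paragraph{Boxes.}
Let $Y_a = (V_a)^k$. To a sequence $y = y_1, \ldots, y_{\ell}$ of terms of sorts
$Y_1, \ldots, Y_{\ell}$, we associate the substitution $\theta_y$ that maps each
$x_j$, of sort $T$, to $\down(\pi_j~y_{a(T)})$. Let
$$B = (Y_1 \ra R) \ra \dots \ra (Y_{\ell} \ra R) \ra R$$
and, with $v$ of sort $Y_a$ and $b$ of sort $B$,
\begin{align*}
\bx_a &= \lambda v\,\lambda f_1 \ldots \lambda f_{\ell}~(f_a~v)\\
\opn_a &= \lambda b\,\lambda f~(b~d \ldots d~f~d \ldots d)
   \qquad \mbox{with $f$ in position $a$}
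\end{align*}
so that $\opn_a~(\bx_a~v)~f \equiv f~v$. The sort $R$ is a tail of $B$. Taking
variables for $y_1, \ldots, y_{\ell}$, we define a pure term of sort
$B \ra \dots \ra B \ra B$ by
$$E_i = \lambda b_1 \ldots \lambda b_{\ell}~
\up\big(\opn_1~b_1~(\lambda y_1 \ldots
\opn_{\ell}~b_{\ell}~(\lambda y_{\ell}~\theta_y e_i) \ldots)\big)$$
Opening the boxes one after the other, we get, for all terms
$y_1, \ldots, y_{\ell}$,
\begin{equation}\label{eqbox}
\down\big(E_i~(\bx_1~y_1) \ldots (\bx_{\ell}~y_{\ell})\big) \equiv \theta_y e_i
\end{equation}

\paragraph{Lemmas.}
Let $J = \lambda b\,\lambda b'\,\lambda f~(f~b \dimp f~b')$ and write
$b \doteq b'$ for $\dall_{B \ra o}\,(J~b~b')$. This is Leibniz equality on $B$.
With $w$ of sort $B^{\ell+1}$ and $u$ of sort $o^N$, let
\begin{align*}
I &= \lambda b~(b \doteq b)\\
D_a &= \lambda b\,\lambda v~\dnot(\bx_a~v \doteq b)\\
L_i &= \lambda w~\Big(\Big(\big(\textstyle\bigwedge_a
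   \dnot\dall\,(D_a~(\pi_a\,w))\big) \dand
   \big(E_i~(\pi_1\,w) \ldots (\pi_{\ell}\,w) \doteq \pi_{\ell+1}\,w\big)\Big)\\
 &\hspace{4cm} \dimp \textstyle\bigwedge_a
   \dall\,\big(\sect_a~(\down(\pi_{\ell+1}\,w))\big)\Big)\\
M &= \lambda u\,\lambda w~\textstyle\bigwedge_i (\pi_i\,u \dimp L_i~w)
\end{align*}
Let $u_i$ be the tuple of sort $o^N$ with $\dtop$ in position $i$ and $\dbot$
elsewhere. Let $\mu_i = \dall\,(M~u_i)$ and $\mu_{<i} = \bigwedge_{j<i} \mu_j$.
Finally, let
\begin{align*}
L &= \lambda w~\textstyle\bigwedge_i (\mu_{<i} \dimp L_i~w)\\
F &= \lambda u~\big((\textstyle\bigwedge_i (\pi_i\,u \dimp \mu_{<i}))
   \dimp \dall\,(M~u)\big)
\end{align*}
All these terms are pure.

\paragraph{The Skolem set.}
Let $X$ consist of the following terms, for all $T \in \QQ$ and all $a$.
$$\begin{array}{l@{\qquad\qquad}l}
\mbox{depth one} & \mbox{depth two}\\[1mm]
b^{\circ} = H(I) & H(J~b^{\circ}~b^{\circ})\\
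p^{\circ}_T = H(P_T) & H(\pi_2\,p^{\circ}_T)\\
w^{\circ} = H(L) & y^{\circ}_a = H(D_a~(\pi_a\,w^{\circ})), \quad
   H(\sect_a~(\down(\pi_{\ell+1}\,w^{\circ})))\\
u^{\circ} = H(F) & H(M~u^{\circ})
\end{array}$$
This is a Skolem set with at most $2 + 2n + (1 + 2\ell) + 2$ elements. By
Proposition \ref{compact}, it remains to fix an $X$-valuation and to show that
$t$ is true. We repeatedly use the following fact: if $H(s) \in X$ and $s~H(s)$
is true, then $\dall s$ is true, and so is $s~v$ for every $X$-term $v$.

Call a substitution {\em admissible} if it maps $x_1, \ldots, x_k$ to $X$-terms
and fixes the other variables. Say that a pure term $e$ {\em holds} if $\theta e$
is true for every admissible $\theta$. The axioms hold, and this property is
preserved by modus ponens. Hence, if $g_1, \ldots, g_{i-1}$ hold, so does the
premise of $g_i$, and if $g_1, \ldots, g_N$ hold, then $t$ is true.

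\paragraph{Step 1: equality.}
The term $J~b^{\circ}~b^{\circ}~H(J~b^{\circ}~b^{\circ})$ converts to a
tautology. So $b^{\circ} \doteq b^{\circ}$ is true, and this term converts to
$I~b^{\circ}$. Hence $b \doteq b$ is true for every $X$-term $b$.

Moreover, let $e$ be an $X$-term of sort $o$ and $v$ a variable of sort $B$ not
occurring in $X$. If $b \doteq b'$ and $(b/v)e$ are true, then $(b'/v)e$ is true,
because $J~b~b'~(\lambda v~e)$ is. Thus a true equality allows a replacement
outside the Skolem subterms.

\paragraph{Step 2: $P_T~p$ is true for every $X$-term $p$.}
It suffices to treat $p = p^{\circ}_T$. Assume that
$\dall\,(\sect_{a(T)}~(\ext_T~p))$ is true. Instantiating it with
$\up H(\pi_2\,p)$, we get that
$\down(\pi_1\,p) \dor \pi_2\,p~H(\pi_2\,p)$ is true. As $H(\pi_2\,p) \in X$, the
term $\down(\pi_1\,p) \dor \dall\,(\pi_2\,p)$ is true.

\paragraph{Step 3: if $\mu_i$ is true, then $g_i$ holds.}
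Let $\theta$ be admissible. Let $y_a$ be the tuple whose $j$-th component is
$\up(\theta x_j)$ if the sort $T$ of $x_j$ satisfies $a(T) = a$, and $d$
otherwise. Then $\theta_y x_j \equiv \theta x_j$ for all $j$. Let
$b_a = \bx_a~y_a$ and
$$w = \langle b_1, \ldots, b_{\ell}, E_i~b_1 \ldots b_{\ell} \rangle$$
This is an $X$-term. As $\mu_i$ is true, so is $M~u_i~w$, and so is $L_i~w$.

The hypotheses of $L_i~w$ are true. Indeed, $D_a~(\pi_a\,w)~y_a$ converts to
$\dnot(b_a \doteq b_a)$, which is false by Step 1, so that
$\dall\,(D_a~(\pi_a\,w))$ is false. The last hypothesis converts to an instance
of reflexivity. Hence the conclusion of $L_i~w$ is true. By (\ref{eqbox}),
$\down(\pi_{\ell+1}\,w) \equiv \theta e_i$, and thus
$\dall\,(\sect_{a(T_i)}~(\theta e_i))$ is true. By Step 2, $P_{T_i}~(\theta p_i)$
is true. By (\ref{eqconclusion}), $\theta g_i$ is true.

\paragraph{Step 4: $L~w$ is true for every $X$-term $w$.}
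It suffices to treat $w = w^{\circ}$. Fix $i$ and assume that $\mu_{<i}$ and the
hypotheses of $L_i~w^{\circ}$ are true. We must show that its conclusion is.

For each $a$, the term $\dall\,(D_a~(\pi_a\,w^{\circ}))$ is false and
$y^{\circ}_a \in X$. So $D_a~(\pi_a\,w^{\circ})~y^{\circ}_a$ is false, which
means that
\begin{equation}\label{eqgeneric}
\bx_a~y^{\circ}_a \doteq \pi_a\,w^{\circ}
\end{equation}
is true.

By Step 3, $g_1, \ldots, g_{i-1}$ hold, hence so does the premise
$c_i \dor s_i~x$ of $g_i$. Let $z_1, \ldots, z_{\ell}$ be any $X$-terms of sorts
$V_1, \ldots, V_{\ell}$. Apply to this premise the admissible substitution that
maps $x$ to $\down z_{a(T_i)}$ and agrees with $\theta_{y^{\circ}}$ elsewhere. As
$x$ occurs neither in $c_i$ nor in $s_i$, we get by (\ref{eqpremise}) that
$(\theta_{y^{\circ}} e_i)~z_1 \ldots z_{\ell}$ is true. By (\ref{eqbox}), so is
$$\big(\down(E_i~(\bx_1~y^{\circ}_1) \ldots
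(\bx_{\ell}~y^{\circ}_{\ell}))\big)~z_1 \ldots z_{\ell}$$
Using Step 1 and (\ref{eqgeneric}), we replace the arguments of $E_i$, one at a
time, by $\pi_1\,w^{\circ}, \ldots, \pi_{\ell}\,w^{\circ}$. Using the last
hypothesis of $L_i~w^{\circ}$, we then replace
$E_i~(\pi_1\,w^{\circ}) \ldots (\pi_{\ell}\,w^{\circ})$ by
$\pi_{\ell+1}\,w^{\circ}$.

Thus, writing $r$ for $\down(\pi_{\ell+1}\,w^{\circ})$, the term
$r~z_1 \ldots z_{\ell}$ is true for all $X$-terms $z_1, \ldots, z_{\ell}$. In
particular, for each $a$, as $H(\sect_a~r) \in X$, the term
$\sect_a~r~H(\sect_a~r)$ is true, and so is $\dall\,(\sect_a~r)$. This is the
conclusion of $L_i~w^{\circ}$.

\paragraph{Step 5: $F~u$ is true for every $X$-term $u$.}
It suffices to treat $u = u^{\circ}$. Assume that
$\pi_i\,u^{\circ} \dimp \mu_{<i}$ is true for all $i$, and let
$w = H(M~u^{\circ})$. By Step 4, $\mu_{<i} \dimp L_i~w$ is true for all $i$. Hence
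$M~u^{\circ}~w$ is true, and so is $\dall\,(M~u^{\circ})$.

\paragraph{Step 6: conclusion.}
By Step 5, $F~u_i$ is true for all $i$. This term has the same truth value as
$\mu_{<i} \dimp \mu_i$. By induction on $i$, all the $\mu_i$ are true. By Step 3,
all the $g_i$ hold, and $t$ is true. \qed
\end{proof}

\begin{proposition}\label{final}
Let $t$ be a pure term of sort $o$ and $A$ be any proposition to which $\eps(t)$
rewrites in $HOL$, possibly $\eps(t)$ itself. These four statements are
equivalent:
\begin{enumerate}
\item $\vdash \eps(t)$ is provable in $HOL$,
\item $t$ has a Herbrand proof of depth at most two, with at most
$2m(A) + 4\ell(A) + 5$ Skolem terms,
\item $t$ has a Herbrand proof,
\item $\vdash \eps(t)$ is provable in $HOL^{\pm}$.
\end{enumerate}
\end{proposition}

\begin{proof}
To go from {\em 1} to {\em 2}, we apply Proposition \ref{sorts}, and then
Proposition \ref{main} with $n \leq m(A) + \ell(A)$. Statement {\em 3} is weaker
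than {\em 2}. It implies {\em 4} by the completeness of $HOL^{\pm}$, and {\em 4}
implies {\em 1} by conservativity. \qed
\end{proof}

By Proposition \ref{depthone}, the depth cannot be lowered. When $A$ is
second-order, the bound is $2m(A) + 13$. The proposition $\eps(t_m)$ of
Proposition \ref{twom} rewrites to a second-order proposition $A$ with
$m(A) = m$, so this bound is optimal up to its additive constant.

Cut elimination for $HOL^{\pm}$ fails when the conclusion may contain Skolem
symbols \cite{clausal}. The bound on the depth, in contrast, extends to this
case.

\begin{proposition}
If $t$ is a term of sort $o$ and of depth $k$, and $\vdash \eps(t)$ is provable
in $HOL^{\pm}$, then $t$ has a Herbrand proof of depth at most $\max(2,k)$.
\end{proposition}

\begin{proof}
Let $X_0$ be the set of Skolem subterms of $t$. Choose fresh variables $z_h$, for
$h \in X_0$, such that $z_h = z_{h'}$ exactly when $h \equiv h'$. Let $\sigma$ map
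each of these variables to one of the terms it stands for. For a subterm $u$ of
$t$, let $\bar{u}$ be the pure term obtained by replacing each outermost Skolem
subterm $h$ by $z_h$. Then $\sigma\bar{u} \equiv u$. In particular,
$\bar{u} \equiv \bar{v}$ implies $u \equiv v$. Let
$$t' = \Big(\bigwedge_{H(s) \in X_0} (\bar{s}~z_{H(s)} \dimp \dall\bar{s})\Big)
\dimp \bar{t}$$

Assume that $t'$ is not derivable, all sorts being allowed, and take the term
model given by Proposition \ref{henkin}. For $H(s) \in X_0$, let $H$ map the
class of $\bar{s}$ to that of $z_{H(s)}$. This is well defined, by the remark
above. On the other predicates, let $H$ choose a counterexample when there is
one. The hypotheses of $t'$ are true in this structure, so all the clauses hold.
Each subterm $u$ of $t$ denotes the class of $\bar{u}$, so $t$ is false. This
contradicts the soundness of $HOL^{\pm}$.

Hence $t'$ is derivable. By Proposition \ref{henkin}, so is the term $t''$
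obtained by prefixing $t'$ with $\dall\,\lambda z$ for each new variable $z$. By
Propositions \ref{main} and \ref{compact}, $t''$ is true in all $X$-valuations,
for some Skolem set $X$ of depth at most two. An $(X \cup X_0)$-valuation
restricts to an $X$-valuation. It thus makes $t''$ true, and $\sigma t'$ as well.
The hypotheses of $\sigma t'$ convert to the terms $s~H(s) \dimp \dall s$ for
$H(s) \in X_0$, which are true. So $t$ is true, and we conclude with Proposition
\ref{compact}. \qed
\end{proof}

In the sequent calculus, the lemmas $\dall I$, $\dall P_T$, $\dall L$ and
$\dall F$ of Proposition \ref{main} become cuts. When the conclusion has no
Skolem symbol, these cuts can be eliminated \cite{clausal}, but the bounds are
then lost. For example, a cut free proof in $HOL^{\pm}$ of
$$\vdash \eps(\dall\,\lambda x_1 \ldots \dall\,\lambda x_n~
(p~x_1 \ldots x_n \dimp p~x_1 \ldots x_n))$$
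has to remove the $n$ quantifiers one after the other, and each Skolem term it
introduces contains the previous one. We do not know whether, beyond
second-order statements, the number of Skolem terms can be bounded in terms of
$m$ alone.

\end{document}
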